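\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\tr}{^{\mathrm T}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\rad}{rad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B\arabic{assumption}}

\title{Exact and Strongly Consistent Confidence Regions for Closed-Loop Linear Systems without Stability or Moment Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Szentp\'eteri and Cs\'aji constructed Sign-Perturbed Sums (SPS) confidence regions for closed-loop state-space models and proved that they are exact and strongly consistent. Their consistency theorem excludes unit roots, explosive modes and noises of infinite variance. We show that under Cauchy noise their regions are inconsistent, whichever exogenous instruments are used. We then give a new SPS construction that keeps both of their guarantees and removes these restrictions together. It allows an arbitrary closed-loop matrix, partial and noisy observations, and an unknown dynamic controller. If the references are symmetric, the noise may also be asymmetric and dependent. For i.i.d.\ noise, the radius of the region is of the optimal order $\sqrt{\log(1/\delta)/n}$ with probability $1-\delta$, and the noise enters the bound only through a median. For fully observed systems we obtain a necessary and sufficient condition. Consistent regions exist for all independent symmetric noises of nondecreasing scale $\sigma_k$ if and only if the plant is controllable, the reference gain has full row rank, and $\sum_k\sigma_k^{-2}=\infty$.
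\end{abstract}

\noindent\textit{Keywords:} closed-loop identification, exact confidence regions, unstable systems, heavy tails, instrumental variables

\section{Introduction}

A robust controller is designed for a \emph{set} of models, so an identification method should deliver a set that contains the true system with a prescribed probability and shrinks as data accumulate. Such a set is needed most when little is known in advance. It may be unknown whether the present controller stabilizes the plant, or whether the disturbances have a variance.

Non-asymptotic analyses of \emph{point estimates} typically restrict both the dynamics and the noise. Least squares was studied for fully observed unstable systems in \cite{Faradonbeh,Sarkar}, under tail conditions and a regularity condition on the explosive eigenvalues. The results of \cite{Simchowitz,Bakshi} on partially observed systems need spectral radius at most one. The heavy-tailed bounds of \cite{Yang} assume exponential stability and more than two moments. The instrumental variable method of \cite{AlTawaha} allows an unstable plant, but assumes a stable loop and Gaussian noise.

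The \emph{Sign-Perturbed Sums} (SPS) method \cite{SPS} gives distribution-free regions with \emph{exact} coverage. Its asymptotic properties were established in \cite{Weyer}, and instrumental variables were added in \cite{Volpe}. Szentp\'eteri and Cs\'aji \cite{SC} developed a matrix-variate version, MIV-SPS, for fully observed closed-loop state-space models. They proved its exactness and strong consistency, and left partial observations open.

The coverage theorem of \cite{SC} needs neither stability nor moments, but its consistency theorem restricts both the growth of the state and the noise variances. Later results on the size of SPS regions are restricted in a similar way. The sample complexity bounds of \cite{SC2} assume exogenous regressors and subgaussian noise. The consistency theorem of \cite{Care} for ARX systems assumes an open loop, a compact set of uniformly stable models, and eighth moments.

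We remove these restrictions with a construction called \emph{max-filtered} SPS (MF-SPS). We prove the following.
\begin{enumerate}
\item MF-SPS has \emph{exact coverage} if either the noises or the instruments are symmetric. This includes partially observed systems (Theorem~\ref{thm:exact}).
\item Its radius obeys a \emph{finite sample bound} for every closed-loop matrix, with no moment or density assumption (Theorem~\ref{thm:radius}).
\item It is \emph{strongly consistent} under the assumptions of \cite{SC}. It is also strongly consistent for explosive loops with arbitrarily heavy tails, even if only a vanishing fraction of the data has moderate noise (Theorem~\ref{thm:cons} and Corollary~\ref{cor:rates}).
\item For fully observed systems, our conditions are \emph{necessary and sufficient} (Theorem~\ref{thm:iff}), and the finite sample rate is optimal (Proposition~\ref{prop:lower}). MIV-SPS itself cannot achieve these guarantees (Proposition~\ref{prop:cauchy}).
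\end{enumerate}

Several ingredients are known. The rank test and the blockwise use of signs come from \cite{SPS}. Symmetric inputs replace symmetric noise in \cite{CampiWeyer,Senov}. Prefilters are standard in instrumental variable methods \cite{Soderstrom}, and filters based on the Cayley--Hamilton theorem appear in \cite{Simchowitz,Bakshi}. Our saturation is Huber's score function \cite{Huber}. Its tolerance to a majority of oblivious outliers in static regression is shown in \cite{dOrsi}, and a bounded score was used within SPS in \cite{LAD}. The step we add is to maximize the test statistic over \emph{all} prefilters and scales. This removes the state exactly, without estimating any filter, at a statistical price that depends only on the dimensions.

Section~\ref{sec:setting} describes the model, and Section~\ref{sec:miv} recalls MIV-SPS and its limits. The new regions are built in Section~\ref{sec:method}, and their guarantees are stated in Section~\ref{sec:theory}. Section~\ref{sec:comp} discusses computation, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

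\section{Problem Setting}\label{sec:setting}

We write $\norm{\cdot}$ for the Euclidean and the spectral norm, $e_c$ for the $c$th unit vector, and $u_{k:l}$ for the vector obtained by stacking $u_k,\dots,u_l$. We set $0/0=0$.

\subsection{Stochastic Linear State-Space Model}

The plant and the controller are
\begin{align}
x_{k+1}&=Ax_k+Bu_k+w_k, & y_k&=Hx_k+v_k,\label{eq:plant}\\
\xi_{k+1}&=A_c\xi_k+B_cy_k, & u_k&=Fy_k+F_c\xi_k+Gr_k,\label{eq:ctrl}
\end{align}
for $k\ge0$, where $x_k,u_k,y_k,\xi_k$ have dimensions $d_x,d_u,d_y,d_c$. We observe $y_k$, $u_k$ and the reference $r_k$ up to time $n$. The matrices are unknown, while $d_x$ and an upper bound on $d_c$ are known. The initial states are arbitrary.

The model of \cite{SC} is the \emph{fully observed case}: $H=I$, $v_k=0$ and $d_c=0$. Its indirect version is included by treating $r_k$ as the input of the pair $(A+BF,BG)$.

\subsection{Matrix-Variate Regression Formulation}\label{sec:regr}

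Let $O_s$ be the matrix with block rows $H,HA,\dots,HA^{s-1}$. We suppose that an integer $s\ge1$ and a matrix $\Pi\in\R^{d_x\times sd_y}$ are given for which $\Pi O_s$ is invertible. If $(A,H)$ is observable, then $s=d_x$ and Lebesgue-almost every $\Pi$ will do. In the fully observed case we take $s=1$ and $\Pi=I$. Define
\[
\varphi_k\doteq(\Pi y_{k:k+s-1},\,u_{k:k+s-1})\in\R^d,\qquad d\doteq d_x+sd_u .
\]
Up to linear functions of $w_{k:k+s-1}$ and $v_{k:k+s}$, equation \eqref{eq:plant} gives
\[
\varphi_k=\mathcal M\,(x_k,u_{k:k+s-1}),\qquad y_{k+s}=\mathcal M'\,(x_k,u_{k:k+s-1}).
\]
Here $\mathcal M'=[HA^s,HA^{s-1}B,\dots,HB]$, and $\mathcal M$ is block triangular with diagonal blocks $\Pi O_s$ and $I$. The true parameter is $\Theta^*\doteq(\mathcal M'\mathcal M^{-1})\tr\in\R^{d\times d_y}$. Thus $y_{k+s}-(\Theta^*)\tr\varphi_k$ is a fixed linear function of $w_{k:k+s-1}$ and $v_{k:k+s}$.

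In the fully observed case $\Theta^*=[A,B]\tr$. In general, $\Theta^*$ gives a difference equation for the noiseless plant, so it determines the transfer matrix.

We group the equations into blocks. Fix $h\ge d_x+d_c+1$. Let $\tau\doteq h$ in the fully observed case and $\tau\doteq h+s$ otherwise. For $j\ge1$, let $Y_j$ and $\Phi_j$ have the $h$ rows $y_{k+s}\tr$ and $\varphi_k\tr$, respectively, with $(j-1)\tau\le k<(j-1)\tau+h$. Then
\begin{equation}\label{eq:block}
Y_j=\Phi_j\Theta^*+W_j .
\end{equation}
The \emph{instrument} $z_j$ stacks the references $r_k$ with $(j-1)\tau\le k<j\tau$. The \emph{block noise} $\nu_j$ stacks the pairs $(w_k,v_k)$ over the same times. By the choice of $\tau$, the matrix $W_j$ is a fixed linear function of $\nu_j$.

\subsection{Core Assumptions}

Our analysis applies to any regression \eqref{eq:block} with $h\ge2$, together with observed vectors $z_j$ and unobserved vectors $\nu_j$, under the following conditions.

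\begin{assumption}\label{B1}
The sequences $\{z_j\}$ and $\{\nu_j\}$ are independent of each other, and $W_j$ is a fixed linear function of $\nu_j$.
\end{assumption}

\begin{assumption}\label{B2}
At least one of the sequences $\{z_j\}$ and $\{\nu_j\}$ is sign-symmetric, that is, its law is unchanged when any of its terms are multiplied by $-1$.
\end{assumption}

Assumption \ref{B2} holds if the pairs $(w_k,v_k)$ are independent and symmetric about zero. It also holds if the references are independent and symmetric. In that case the noise may be any sequence that is independent of the references.

The third assumption is used only to bound the size of the regions.

\begin{assumption}\label{B3}
There are a vector $a^*\in\R^h$ and matrices $K,L$ such that
\[
\Phi_j\tr a^*=Kz_j+L\nu_j\quad\text{for all }j,\qquad
\kappa\doteq\min_{\norm{\theta}=1}\norm{K\tr\theta}>0 .
\]
\end{assumption}

We define the matrix $J$ by $W_j\tr a^*=J\nu_j$. The algorithm knows none of $a^*,J,K,L$. The next lemma, proved in Appendix~\ref{app:lemmas}, shows that \ref{B3} places no restriction on the poles.

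\begin{lemma}\label{lem:filter}
If $(A,B)$ is controllable and $G$ has full row rank, then the blocks of Section~\ref{sec:regr} satisfy \ref{B3}.
\end{lemma}

We measure a region $\Upsilon\subseteq\R^{d\times d_y}$ by its radius around the true parameter,
\[
\rad(\Upsilon)\doteq\sup_{\Theta\in\Upsilon}\ \max_{c\le d_y}\norm{(\Theta-\Theta^*)e_c},\qquad\rad(\emptyset)\doteq0 .
\]
The radius in Frobenius norm is at most $\sqrt{d_y}$ times larger. Hence \emph{strong consistency}, in the sense of \cite{SC}, means that $\rad(\Upsilon_n)\to0$ almost surely.

\section{MIV-SPS and Its Limits}\label{sec:miv}

MIV-SPS works with a regression $Y=\Phi\Theta^*+W$ of $n$ rows and an instrument matrix $\Psi\in\R^{n\times d}$. Denote the rows of $\Phi,W,\Psi$ by $\varphi_k\tr,w_k\tr,\psi_k\tr$. Let $\Lambda_0=I$, and let $\Lambda_1,\dots,\Lambda_{m-1}$ be diagonal matrices of i.i.d.\ random signs. A parameter $\Theta$ is rejected if, among the numbers
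\[
\norm{(\Psi\tr\Psi)^{-1/2}\Psi\tr\Lambda_i(Y-\Phi\Theta)}_{\mathrm F},\qquad i=0,\dots,m-1,
\]
the one with $i=0$ is one of the $q$ largest. Ties are broken at random. The assumptions of \cite{SC}, with their original labels, are these.
\begin{itemize}
\item A1--A3: the $w_k$ are independent and symmetric, the instruments are independent of the noises, and $\Psi\tr\Phi$ is a.s.\ invertible.
\item A4--A5: $\Psi\tr\Psi/n$ and $\Psi\tr\Phi/n$ converge a.s.\ to invertible matrices.
\item A6--A8: the series $\sum_{k\ge1}\norm{\varphi_k}^4/k^2$, $\sum_{k\ge1}\norm{\psi_k}^4/k^2$ and $\sum_{k\ge1}(\E\norm{w_k}^2)^2/k^2$ are a.s.\ finite.
\end{itemize}
Theorem~1 of \cite{SC} gives coverage exactly $p=1-q/m$ under A1--A3. Theorem~2 of \cite{SC} gives strong consistency under A1--A8.

Assumption A6 already fails for a simple random walk, whose square exceeds $k$ infinitely often. Assumption A8 excludes infinite variance, and allows a standard deviation $k^\gamma$ only for $\gamma<1/4$. A better analysis or a better choice of instruments cannot remove all moment conditions.

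\begin{proposition}\label{prop:cauchy}
Consider the fully observed case with uniformly bounded references and i.i.d.\ standard Cauchy noise coordinates. There is a $\Theta'\ne\Theta^*$ with the following property. For every $n$ and every $\Psi$ such that A3 holds and $(\Psi,\{r_k\})$ is independent of the noise, the MIV-SPS region contains $\Theta'$ with probability at least $p/2$.
\end{proposition}

The proof is given in Appendix~\ref{app:neg}.

\section{Max-Filtered Generalization of SPS}\label{sec:method}

\subsection{Intuitive Idea of the Construction}

Take the scalar system $x_{k+1}=Ax_k+Br_k+w_k$. A candidate with parameter errors $\tilde A,\tilde B$ has residuals $\varepsilon_k=w_k+\tilde Ax_k+\tilde Br_k$. If $|A|>1$ or the noise is very heavy-tailed, the term $\tilde Ax_k$ can hide the correlation between the residuals and the references. However,
\[
\varepsilon_{k+1}-A\varepsilon_k=\tilde Br_{k+1}+(\tilde AB-A\tilde B)r_k+w_{k+1}+(\tilde A-A)w_k
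\]
does not contain the state. If $B\ne0$, its reference part vanishes only when $\tilde A=\tilde B=0$. Saturating this filtered residual at a suitable level makes it bounded and preserves a correlation with the references.

Both the filter and the level are unknown, and any error in the filter is multiplied by the state. We therefore maximize over all filters and levels, in the reference sum and in each perturbed sum. The reference sum is then at least as large as it is for the ideal filter. The perturbed sums stay small, because all filtered residual sequences of all candidates lie in one linear space whose dimension is bounded independently of $n$.

\subsection{Formal Confidence Region Construction}

Fix deterministic weights $\omega_j\in(0,1]$, and put $\Omega_N\doteq\sum_{j\le N}\omega_j^2$. The default is \emph{unit weights}, $\omega_j=1$. Other weights are useful when the noise is known to grow. Let
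\[
\sat(x)\doteq\max\{-1,\min\{1,x\}\},\qquad \zeta_j\doteq z_j/\max\{1,\norm{z_j}\}.
\]
For a sign vector $\alpha$ and a sequence $f\in\R^N$, define
\begin{equation}\label{eq:T}
T^{\rm lin}(\alpha,f)\doteq\frac{\norm{\sum_{j\le N}\alpha_jz_jf_j}}{\big(\sum_{j\le N}\norm{z_j}^2f_j^2\big)^{1/2}},\qquad
T^{\rm sat}(\alpha,f)\doteq\frac{\norm{\sum_{j\le N}\alpha_j\omega_j\zeta_j\sat(\omega_jf_j)}}{\Omega_N^{1/2}},
\end{equation}
and $T\doteq\max\{T^{\rm lin},T^{\rm sat}\}$. The \emph{linear variant} of the method uses $T\doteq T^{\rm lin}$ instead.

\begin{algorithm}[ht]
\caption{MF-SPS: Initialization$\,(p)$}\label{alg:init}
\begin{algorithmic}[1]
\STATE Write the rational level $p\in(0,1)$ as $1-q/m$ with integers $m>q>0$.
\STATE Independently of the system, draw i.i.d.\ uniform signs $\alpha_{i,j}$ for $1\le i<m$ and $j\ge1$, and an independent uniform permutation $\pi$ of $\{0,\dots,m-1\}$. Put $\alpha_{0,j}\doteq1$ and $\alpha_i\doteq(\alpha_{i,j})_j$.
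\STATE Fix $\varrho>1$. Define the update times $N_k\doteq\inf\{N:\Omega_N\ge\varrho^k\Omega_1\}$ for $k\ge0$.
\STATE For sample size $n\ge\tau$, let $N=N(n)$ be the largest update time not exceeding $n/\tau$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{MF-SPS: Indicator$\,(\Theta)$}\label{alg:ind}
\begin{algorithmic}[1]
\STATE Form the residual blocks $\mathcal E_j(\Theta)\doteq Y_j-\Phi_j\Theta$ for $j\le N$.
\STATE For $i=0,\dots,m-1$, compute
\[
S_i(\Theta)\doteq\max_{c\le d_y}\ \sup_{a\in\R^h}\ T\big(\alpha_i,\,(a\tr\mathcal E_j(\Theta)e_c)_{j\le N}\big).
\]
\STATE Sort the pairs $(S_i(\Theta),\pi(i))$ in increasing lexicographic order.
\STATE Accept $\Theta$ if the pair with $i=0$ is among the first $m-q$.
\end{algorithmic}
\end{algorithm}

The region $\Upsilon_n$ is the set of parameters accepted by Algorithm~\ref{alg:ind}. The update times of Algorithm~\ref{alg:init} reduce $\Omega_N$ by a factor of at most $\varrho$, which may be arbitrarily close to one. They are needed only for the almost sure statements. Theorems~\ref{thm:exact} and~\ref{thm:radius} hold for any deterministic $N\ge1$.

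\section{Theoretical Guarantees}\label{sec:theory}

\subsection{Exact Coverage Probability}

\begin{theorem}\label{thm:exact}
Under \ref{B1} and \ref{B2}, MF-SPS and its linear variant satisfy
\[
\Prob(\Theta^*\in\Upsilon_n)=1-\frac qm=p\qquad\text{for every }n\ge\tau .
\]
\end{theorem}

The proof, in Appendix~\ref{app:exact}, follows the exchangeability argument of \cite{SPS,SC}. The setting of \cite{SC} is a special case. Cut its regression into blocks of $\tau=h\ge2$ consecutive rows, and let $z_j$ and $\nu_j$ stack the $\psi_k$ and the $w_k$ of block $j$. Then A1 and A2 imply \ref{B1} and \ref{B2}.

\subsection{Sample Complexity}

The excitation carried by the blocks whose weighted noise is at most $\sigma$ is measured by
\begin{equation}\label{eq:mu}
\mu_N(\sigma)\doteq\Omega_N^{-1/2}\,\lambda_{\min}\Big(\sum_{j\le N:\ \omega_j\norm{\nu_j}\le\sigma}\omega_j^2\,\zeta_j\zeta_j\tr\Big).
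\end{equation}
Call a pair $(\sigma,\mu)$ with $\sigma\ge0$ \emph{admissible} if $\mu=\mu_N(\sigma)$, or if
\begin{equation}\label{eq:linpair}
\sigma^2=\frac{\sum_{j\le N}\norm{z_j}^2\norm{\nu_j}^2}{\sum_{j\le N}\norm{z_j}^4},\qquad
\mu=\frac{\lambda_{\min}(\sum_{j\le N}z_jz_j\tr)}{(\sum_{j\le N}\norm{z_j}^4)^{1/2}} .
\end{equation}
With the absolute constant $c_0$ of Lemma~\ref{lem:unif} below, put
\[
D\doteq h(d+d_y),\qquad t_\delta\doteq c_0\sqrt D+\sqrt{8\log(m/\delta)} .
\]

\begin{theorem}\label{thm:radius}
Assume \ref{B1}--\ref{B3} and let $\delta\in(0,1)$. With probability at least $1-\delta$, every admissible pair satisfies the implication
\begin{equation}\label{eq:main}
\mu\ge4t_\delta\Big(1+\frac{\sigma\norm L}{\kappa}\Big)
\quad\Longrightarrow\quad
\rad(\Upsilon_n)\le\frac{4\norm J}{\kappa}\cdot\frac{\sigma\,t_\delta}{\mu}.
\end{equation}
For the linear variant, the same holds with the pair \eqref{eq:linpair}.
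\end{theorem}

The proof is in Appendix~\ref{app:radius}. The candidates range over all of $\R^{d\times d_y}$, and the size of the state does not appear in the bound. A block with $\omega_j\norm{\nu_j}>\sigma$ merely drops out of the sum in \eqref{eq:mu}, however large its noise is.

The bound becomes explicit for random references. Whenever the next assumption is used, the blocks are those of Section~\ref{sec:regr}.

\begin{assumption}\label{B4}
The references are i.i.d., and their law is not concentrated on an affine hyperplane.
\end{assumption}

A sum of independent variables, one of which is not constant, cannot vanish almost surely. Hence \ref{B4} implies that $\lambda_0\doteq\lambda_{\min}(\E\,\zeta_1\zeta_1\tr)>0$.

\begin{corollary}\label{cor:iid}
Assume \ref{B1}--\ref{B4}, unit weights and i.i.d.\ pairs $(w_k,v_k)$. Let $\sigma$ be a median of $\norm{\nu_1}$. If $\lambda_0\sqrt N\ge16t_\delta(1+\sigma\norm L/\kappa)$, then with probability at least $1-2\delta$,
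\[
\rad(\Upsilon_n)\le\frac{16\norm J}{\kappa\lambda_0}\cdot\sigma\cdot\frac{c_0\sqrt D+\sqrt{8\log(m/\delta)}}{\sqrt N}.
\]
\end{corollary}

\subsection{Strong Consistency}

\begin{theorem}\label{thm:cons}
\textup{(a)} In the setting of \cite{SC}, with the blocks described after Theorem~\ref{thm:exact} and unit weights, A1--A8 imply that MF-SPS and its linear variant are strongly consistent.

\textup{(b)} Assume \ref{B1}--\ref{B3} and $\Omega_N\to\infty$. For large $N$, define
\[
\varepsilon_N\doteq\inf_{\sigma\ge1}\frac{\sigma\sqrt{\log\log\Omega_N}}{\mu_N(\sigma)} .
\]
Almost surely on the event $\{\varepsilon_N\to0\}$, MF-SPS satisfies $\rad(\Upsilon_n)=O(\varepsilon_{N(n)})$.
\end{theorem}

Part (a) retains the consistency theorem of \cite{SC} in its full generality, and does not use \ref{B3}. Part (b) uses none of A3--A8. To compare it with A8, we describe the growth of the noise by a single quantile.

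\begin{assumption}\label{B5}
The pairs $(w_k,v_k)$ are independent. For a deterministic nondecreasing sequence $\sigma_k\ge1$ and some constant $\bar c\ge1$,
\[
\liminf_{k\to\infty}\Prob\big(\norm{(w_k,v_k)}\le\bar c\,\sigma_k\big)>0 .
\]
\end{assumption}

Every i.i.d.\ sequence satisfies \ref{B5} with $\sigma_k=1$. We write $\mathcal I_n\doteq\sum_{k<n}\sigma_k^{-2}$.

\begin{corollary}\label{cor:rates}
Under \ref{B1}--\ref{B4}, the following statements hold almost surely.
\begin{enumerate}
\item[\textup{(i)}] Assume \ref{B5} and $\sigma_n^2\log\log n/n\to0$. With unit weights,
\[\rad(\Upsilon_n)=O\big(\sigma_n\sqrt{\log\log n/n}\,\big).\]
\item[\textup{(ii)}] Assume \ref{B5} and $\mathcal I_n\to\infty$. With the weights $\omega_j=1/\sigma_{j\tau}$,
\[\rad(\Upsilon_n)=O\big(\sqrt{\log\log\mathcal I_n/\mathcal I_n}\,\big).\]
\item[\textup{(iii)}] Fix $\bar c\ge1$, and let $\Gamma_N$ count the blocks $j\le N$ with $\norm{\nu_j}\le\bar c$. With unit weights, on the event $\{\Gamma_N/\sqrt{N\log\log N}\to\infty\}$,
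\[\rad(\Upsilon_n)=O\big(\sqrt{N\log\log N}/\Gamma_N\big),\qquad N=N(n).\]
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:cons}. For a noise scale $k^\gamma$, part (i) gives consistency for every $\gamma<1/2$, without knowledge of $\gamma$. Part (ii) needs the scales up to a constant factor, and it also covers $\gamma=1/2$. A wrong choice of weights never affects the coverage. Part (iii) needs no independence between the noises.

\subsection{Necessity of the Conditions}

In this subsection the system is fully observed, $x_0=0$, the matrices $F$ and $G$ are fixed, and the references are uniformly bounded. Let $\bar g>0$ bound $|e_1\tr Gr_k|$. For $\eta>0$, define
\begin{equation}\label{eq:alt}
\Theta_\eta\tr\doteq[A,B]+\eta\,e_1e_1\tr[-F,I].
\end{equation}
The first column of $\Theta_\eta-\Theta^*$ has norm at least $\eta$. Let $\mathsf F$ be the standard normal distribution function.

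\begin{proposition}\label{prop:lower}
Let $w_k\sim\mathcal N(0,\sigma_k^2I)$ be independent of each other and of the references. Any, possibly randomized, region $\mathcal C_n$ with $\Prob_{\Theta_\eta}(\Theta_\eta\in\mathcal C_n)\ge p$ satisfies
\[
\Prob_{\Theta^*}(\Theta_\eta\in\mathcal C_n)\ge\mathsf F\big(\mathsf F^{-1}(p)-\eta\bar g\sqrt{\mathcal I_n}\,\big).
\]
\end{proposition}

Take $\sigma_k=\sigma$ and $\delta<p$. Then, with probability at least $\delta$, any region of level $p$ has radius at least
\[
\frac{\sigma\,\big(\mathsf F^{-1}(p)+\mathsf F^{-1}(1-\delta)\big)}{\bar g\sqrt n}.
\]
So for small $\delta$, the order $\sigma\sqrt{\log(1/\delta)/n}$ in Corollary~\ref{cor:iid} cannot be improved for \emph{any} closed-loop matrix, even if the noise law and the controller are known.

Now fix a nondecreasing sequence $\sigma_k\ge1$. Let $\mathcal W$ be the class of noise sequences that satisfy A1 and \ref{B5} and are independent of the references. Call a sequence of regions \emph{valid} if its coverage is at least $p$ for every $n\ge\tau$, every pair $(A,B)$ and every noise in $\mathcal W$. It may be randomized, and it may depend on $F$, $G$ and $\{\sigma_k\}$.

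\begin{theorem}\label{thm:iff}
Assume \ref{B4}. For any pair $(A,B)$, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] $(A,B)$ is controllable, $G$ has full row rank, and $\sum_k\sigma_k^{-2}=\infty$.
\item[\textup{(b)}] MF-SPS with $\omega_j=1/\sigma_{j\tau}$ is strongly consistent for every noise in $\mathcal W$.
\item[\textup{(c)}] Some valid sequence $\{\mathcal C_n\}$ satisfies $\Prob_{\Theta^*}(\Theta\in\mathcal C_n)\to0$ for every $\Theta\ne\Theta^*$ and every noise in $\mathcal W$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:neg}. Thus MF-SPS is strongly consistent over $\mathcal W$ whenever any valid method is even weakly consistent over $\mathcal W$. Like A1, the class $\mathcal W$ admits degenerate noises, which is why controllability is necessary. A particular noise may excite modes that the input cannot reach, and MF-SPS is not designed to exploit this.

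\section{Evaluating the Indicator}\label{sec:comp}

Fix $\Theta$, $i$ and $c$, and put $b_j\doteq\mathcal E_j(\Theta)e_c\in\R^h$. The square of $T^{\rm lin}$ is a ratio of quadratic forms in $a$, whose numerator vanishes whenever its denominator does. With $\dagger$ denoting the pseudoinverse, its supremum is therefore
\[
\sup_aT^{\rm lin}=\Big\|\Big(\sum_j\alpha_{i,j}z_jb_j\tr\Big)\Big[\Big(\sum_j\norm{z_j}^2b_jb_j\tr\Big)^{\dagger}\Big]^{1/2}\Big\| .
\]
The cost of the linear variant is linear in $n$ and polynomial in the dimensions. Suppose that \ref{B4} holds, $\E\norm{r_k}^4<\infty$, and the noise is i.i.d.\ with finite variance. Then in \eqref{eq:linpair}, $\sigma$ stays bounded and $\mu$ is of order $\sqrt N$. In that case the linear variant already handles all unstable and partially observed loops covered by Lemma~\ref{lem:filter}.

For $T^{\rm sat}$, we may restrict $a$ to the span of the $b_j$. The $2N$ hyperplanes $\omega_ja\tr b_j=\pm1$ divide this span into polyhedra that contain no lines. On each of them $T^{\rm sat}$ is convex and bounded, so it attains its maximum at a vertex. It therefore suffices to check at most $(2N)^h$ points. This is polynomial in $n$, but exponential in the order of the loop.

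\section{Conclusions}\label{sec:concl}

Maximizing a saturated instrumental variable statistic over all prefilters gives confidence regions that are \emph{exact} and \emph{strongly consistent} without any stability or moment assumption. They apply to partially observed closed-loop systems, and they shrink at the optimal rate in the sample size. In the fully observed case, the growth conditions of \cite{SC} are replaced by a condition that is necessary and sufficient.

We do not claim that the new regions are smaller than those of MIV-SPS where both are consistent. They can be empty, with probability at most $1-p$. The constants $\norm J$, $\norm L$ and $1/\kappa$ may grow exponentially with the order, and we have not optimized them. An ellipsoidal outer approximation, and a moment-free test whose cost is polynomial in the order, remain open.

\begin{thebibliography}{99}\small
\bibitem{SC} Sz.~Szentp\'eteri, B.~Cs.~Cs\'aji, Non-asymptotic state-space identification of closed-loop stochastic linear systems using instrumental variables, Systems \& Control Letters 178 (2023) 105565.
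\bibitem{Faradonbeh} M.~K.~S.~Faradonbeh, A.~Tewari, G.~Michailidis, Finite time identification in unstable linear systems, Automatica 96 (2018) 342--353.
\bibitem{Sarkar} T.~Sarkar, A.~Rakhlin, Near optimal finite time identification of arbitrary linear dynamical systems, ICML, 2019.
\bibitem{Simchowitz} M.~Simchowitz, R.~Boczar, B.~Recht, Learning linear dynamical systems with semi-parametric least squares, COLT, 2019.
\bibitem{Bakshi} A.~Bakshi, A.~Liu, A.~Moitra, M.~Yau, A new approach to learning linear dynamical systems, STOC, 2023.
\bibitem{Yang} X.~Yang, S.~Shin, Learning linear systems under heavy-tailed noise: a non-asymptotic analysis from a single trajectory, arXiv:2610.00637, 2026.
\bibitem{AlTawaha} A.~Al-Tawaha, M.~Jin, K.~F.~Aljanaideh, Finite-time Markov-parameter identification of LTI systems using non-causal FIR models: a unified framework for stable and unstable systems, arXiv:2605.24393, 2026.
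\bibitem{SPS} B.~Cs.~Cs\'aji, M.~C.~Campi, E.~Weyer, Sign-Perturbed Sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models, IEEE Trans.\ Signal Processing 63 (2015) 169--181.
\bibitem{Weyer} E.~Weyer, M.~C.~Campi, B.~Cs.~Cs\'aji, Asymptotic properties of SPS confidence regions, Automatica 82 (2017) 287--294.
\bibitem{Volpe} V.~Volpe, B.~Cs.~Cs\'aji, A.~Car\`e, E.~Weyer, M.~C.~Campi, Sign-Perturbed Sums (SPS) with instrumental variables for the identification of ARX systems, IEEE CDC, 2015.
\bibitem{SC2} Sz.~Szentp\'eteri, B.~Cs.~Cs\'aji, Sample complexity of the Sign-Perturbed Sums method, Automatica (2025); arXiv:2409.01243.
\bibitem{Care} A.~Car\`e, E.~Weyer, B.~Cs.~Cs\'aji, M.~C.~Campi, Signed-Perturbed Sums estimation of ARX systems: exact coverage and strong consistency, SIAM J.\ Control Optim.\ 63 (2025) 1902--1928.
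\bibitem{CampiWeyer} M.~C.~Campi, E.~Weyer, Non-asymptotic confidence sets for the parameters of linear transfer functions, IEEE Trans.\ Automatic Control 55 (2010) 2708--2720.
\bibitem{Senov} A.~Senov, K.~Amelin, N.~Amelina, O.~Granichin, Exact confidence regions for linear regression parameter under external arbitrary noise, American Control Conference, 2014.
\bibitem{Soderstrom} T.~S\"oderstr\"om, P.~Stoica, System Identification, Prentice Hall, 1989.
\bibitem{Huber} P.~J.~Huber, Robust estimation of a location parameter, Ann.\ Math.\ Statist.\ 35 (1964) 73--101.
\bibitem{dOrsi} T.~d'Orsi, G.~Novikov, D.~Steurer, Consistent regression when oblivious outliers overwhelm, ICML, 2021.
\bibitem{LAD} A.~Car\`e, B.~Cs.~Cs\'aji, M.~C.~Campi, Sign-Perturbed Sums (SPS) with asymmetric noise: robustness analysis and robustification techniques, IEEE CDC, 2016.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart, Concentration Inequalities, Oxford University Press, 2013.
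\bibitem{Vershynin} R.~Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
\bibitem{Tropp} J.~A.~Tropp, User-friendly tail bounds for sums of random matrices, Found.\ Comput.\ Math.\ 12 (2012) 389--434.
\end{thebibliography}

\appendix

\section{The Annihilating Filter and a Uniform Bound}\label{app:lemmas}

For fixed $N$ and fixed signs, the suprema and radii below are semialgebraic functions of the signals, so they are measurable.

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $\ell=d_x+d_c$ and $X_k=(x_k,\xi_k)$. There are matrices $C$ and $Q$ such that $X_{k+1}-CX_k$ is a fixed linear function of $(r_k,w_k,v_k)$, and $\varphi_k-QX_k$ is a fixed linear function of $(r,w,v)_{k:k+s-1}$. Hence $\varphi_{k+l}-QC^lX_k$ is a linear function of $(r,w,v)_{k:k+l+s-1}$, whose coefficients do not depend on $k$.

Let $\chi_0,\dots,\chi_\ell$, with $\chi_\ell=1$, be the coefficients of the characteristic polynomial of $C$. We have $\sum_l\chi_lC^l=0$ and $\ell+s\le\tau$. So there are matrices $K,L$ such that, for every $k$ and all values of the signals,
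\begin{equation}\label{eq:CH}
\sum_{l=0}^{\ell}\chi_l\varphi_{k+l}=K\,r_{k:k+\tau-1}+L\,(w,v)_{k:k+\tau-1}.
\end{equation}
This gives the identity in \ref{B3} with $a^*=(\chi_0,\dots,\chi_\ell,0,\dots,0)\in\R^h$.

Suppose that $K\tr\theta=0$. Run the loop from $X_0=0$ without noise. Since $G$ is onto, any input sequence can be produced by a suitable reference. Choose an input that is zero for $k<\ell+s$ and later achieves $\varphi_{k_0}=\mathcal M(x_{k_0},u_{k_0:k_0+s-1})=\theta$ for some $k_0$. This is possible because $(A,B)$ is controllable and $\mathcal M$ is invertible.

By \eqref{eq:CH}, the sequence $\theta\tr\varphi_k$ satisfies a monic homogeneous recursion of order $\ell$. Its first $\ell$ terms vanish, so all its terms vanish. Taking $k=k_0$ gives $\theta=0$. Thus $\kappa>0$.
\end{proof}

We use three standard facts about a vector $\epsilon$ of $N$ i.i.d.\ uniform signs.
\begin{enumerate}
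\item[(F1)] If $\mathcal X\subset\R^N$ is bounded and the functions $\phi_j$ are 1-Lipschitz with $\phi_j(0)=0$, then $\E\sup_{x\in\mathcal X}\sum_j\epsilon_j\phi_j(x_j)\le\E\sup_{x\in\mathcal X}\sum_j\epsilon_jx_j$ \cite[Theorem 11.6]{BLM}.
\item[(F2)] If $\mathcal U\subseteq\R^N$ is a linear space of dimension at most $D'$, then
\[
\E\sup_{f\in\mathcal U}\sum_{j:\,f_j>0}\epsilon_j\omega_j\le c_1\sqrt{D'\Omega_N}
\]
for an absolute constant $c_1$. Indeed, the sets $\{j:f_j>0\}$ form a class of VC dimension at most $D'$. The bound follows from Dudley's inequality and the covering number bound for VC classes \cite[Theorems 8.1.3 and 8.3.18]{Vershynin}, applied with the probability weights $\omega_j^2/\Omega_N$.
\item[(F3)] If $U:\R^N\to\R$ is convex and 1-Lipschitz, then $\Prob(U(\epsilon)>\E U(\epsilon)+x)\le e^{-x^2/8}$ for $x>0$. This is \cite[Theorem 6.10]{BLM}, rescaled from $[0,1]$ to $[-1,1]$.
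\end{enumerate}

\begin{lemma}\label{lem:unif}
There is an absolute constant $c_0$ with the following property. Let $z_1,\dots,z_N$ be deterministic, and let $\mathcal V\subseteq\R^N$ be a linear space of dimension at most $D$. Then
\[
\Prob\Big(\sup_{f\in\mathcal V}T(\epsilon,f)>c_0\sqrt D+x\Big)\le e^{-x^2/8}\qquad\text{for all }x>0 .
\]
\end{lemma}

\begin{proof}
Write the norms in the numerators of \eqref{eq:T} as suprema of inner products with unit vectors. This shows that $\sup_fT(\epsilon,f)$ is a supremum of linear forms in $\epsilon$, whose coefficient vectors have norm at most one. It is therefore convex and 1-Lipschitz. By (F3), it remains to bound the expected suprema of $T^{\rm lin}$ and $T^{\rm sat}$.

For $T^{\rm lin}$, discard the indices with $z_j=0$. Choose a basis $f^{(1)},\dots,f^{(D')}$ of the resulting space that is orthonormal for the inner product $\sum_j\norm{z_j}^2f_jg_j$. The Cauchy--Schwarz inequality gives
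\[
\E\sup_fT^{\rm lin}(\epsilon,f)^2\le\sum_{l\le D'}\E\Big\|\sum_j\epsilon_jz_jf_j^{(l)}\Big\|^2=D'\le D .
\]

For $T^{\rm sat}$, let $v$ be a unit vector, and put $x_j=v\tr\zeta_j$ and $y_j=\sat(\omega_jf_j)$. Both numbers lie in $[-1,1]$. The function $\phi_j(u)=u^2/(4\omega_j)$ is 1-Lipschitz on $[-2\omega_j,2\omega_j]$, and
\[
\omega_jx_jy_j=\phi_j\big(\omega_j(x_j+y_j)\big)-\phi_j\big(\omega_j(x_j-y_j)\big).
\]
Applying (F1) to both terms yields
\[
\E\sup_{v,f}\sum_j\epsilon_j\omega_jx_jy_j\le2\,\E\Big\|\sum_j\epsilon_j\omega_j\zeta_j\Big\|+2\,\E\sup_f\sum_j\epsilon_j\omega_jy_j .
\]
The first expectation on the right is at most $\sqrt{\Omega_N}$. For the second, write
\[
y_j=-1+\int_{-1}^1\mathbb I(\omega_jf_j-u>0)\,du .
\]
The sequences $(\omega_jf_j-u)_j$ lie in a linear space of dimension at most $D+1$. By (F2), the second expectation is at most $2c_1\sqrt{(D+1)\Omega_N}$. So we may take $c_0=3+4\sqrt2\,c_1$.
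\end{proof}

\section{Proof of Theorem \ref{thm:exact} (Exact Confidence)}\label{app:exact}

On an enlarged probability space, take i.i.d.\ uniform signs $\epsilon_1,\dots,\epsilon_N$, independent of everything else. If $\{\nu_j\}$ is sign-symmetric, put $(\bar z_j,\bar\nu_j)=(z_j,\epsilon_j\nu_j)$. Otherwise put $(\bar z_j,\bar\nu_j)=(\epsilon_jz_j,\nu_j)$. By \ref{B1} and \ref{B2}, the conditional law of $(\bar z,\bar\nu)$ given $\epsilon$ does not depend on $\epsilon$. Hence
\begin{equation}\label{eq:rep}
\epsilon\text{ is independent of }(\bar z,\bar\nu),\qquad
(z_j,\nu_j)=\pm(\bar z_j,\epsilon_j\bar\nu_j)\quad\text{for each }j.
\end{equation}

At $\Theta=\Theta^*$, the residual block is $W_j$, which is linear in $\nu_j$. So each summand in the numerators of \eqref{eq:T} is odd in $z_j$ and odd in $\nu_j$, while the denominators are even in both. By \eqref{eq:rep},
\[
S_i(\Theta^*)=\mathcal S\big((\alpha_{i,j}\epsilon_j)_{j\le N};\,\bar z,\bar\nu\big)
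\]
for a function $\mathcal S$ that does not depend on $i$.

The map $(\epsilon,\alpha_1,\dots,\alpha_{m-1})\mapsto(\alpha_{i,j}\epsilon_j)_{0\le i<m,\,j\le N}$ is a bijection of $\{\pm1\}^{mN}$. The latter array thus consists of i.i.d.\ uniform signs, independent of $(\bar z,\bar\nu,\pi)$. Given $(\bar z,\bar\nu)$, the variables $S_i(\Theta^*)$ are therefore i.i.d.\ and independent of $\pi$. The pairs $(S_i(\Theta^*),\pi(i))$ are then exchangeable and distinct, so the position of the pair with $i=0$ is uniform on $\{1,\dots,m\}$. It is at most $m-q$ with probability $1-q/m$. \qed

\section{Proof of Theorem \ref{thm:radius} (Sample Complexity)}\label{app:radius}

Write $t=t_\delta$. We use the variables of \eqref{eq:rep}. Let $\bar\zeta_j$ and $\bar T$ denote $\zeta_j$ and $T$ computed with $\bar z_j$ in place of $z_j$.

\medskip\noindent\emph{Step 1: two uniform bounds.}
Each of the $D$ entries of the matrix $[Y_j,\Phi_j]$ defines a sequence indexed by $j$. For all $a,c,\Theta$, the sequence $(a\tr\mathcal E_j(\Theta)e_c)_j$ lies in their span. Apply Lemma~\ref{lem:unif} conditionally on the data, once for each $i\ge1$. With probability at least $1-(m-1)\delta/m$, we get $S_i(\Theta)\le t$ for all $i\ge1$ and all $\Theta$. Since $q\ge1$, an accepted $\Theta$ has $S_0(\Theta)\le S_i(\Theta)$ for some $i\ge1$. On this event, therefore,
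\begin{equation}\label{eq:ev1}
S_0(\Theta)\le t\qquad\text{for all }\Theta\in\Upsilon_n .
\end{equation}

Let $\mathcal V$ be the span of the coordinate sequences of $(K\bar z_j)_j$, $(L\bar\nu_j)_j$ and $(J\bar\nu_j)_j$. Its dimension is at most $2d+d_y\le D$. Apply Lemma~\ref{lem:unif} conditionally on $(\bar z,\bar\nu)$. With probability at least $1-\delta/m$,
\begin{equation}\label{eq:ev2}
\bar T(\epsilon,f)\le t\qquad\text{for all }f\in\mathcal V .
\end{equation}
Both \eqref{eq:ev1} and \eqref{eq:ev2} hold with probability at least $1-\delta$. The rest of the proof is deterministic on this event.

\medskip\noindent\emph{Step 2: removing the state.}
Fix $\Theta\in\Upsilon_n$ and a column $\Delta=(\Theta^*-\Theta)e_c\ne0$. Put
\[
b=K\tr\Delta,\qquad\beta=\norm b\ge\kappa\norm\Delta>0,\qquad M=\norm J+\norm L\beta/\kappa .
\]
By \ref{B3},
\[
(a^*)\tr\mathcal E_j(\Theta)e_c=b\tr z_j+(e_c\tr J+\Delta\tr L)\nu_j .
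\]
Define $f_j=b\tr\bar z_j$ and $g_j=(e_c\tr J+\Delta\tr L)\bar\nu_j$. Then $f,g\in\mathcal V$ and $|g_j|\le M\norm{\nu_j}$.

For a filter $\gamma a^*$ with $\gamma>0$, the terms in \eqref{eq:T} are unchanged when $(z_j,\nu_j)$ is replaced by its negative. Since $S_0$ is a supremum over all filters, \eqref{eq:rep} and \eqref{eq:ev1} give
\begin{equation}\label{eq:ref}
\bar T\big(\alpha_0,(\gamma(f_j+\epsilon_jg_j))_j\big)\le t\qquad\text{for every }\gamma>0 .
\end{equation}
We show that every admissible pair satisfies
\begin{equation}\label{eq:key}
\beta\mu\le2t\,(\beta+\sigma M).
\end{equation}

\medskip\noindent\emph{Step 3: the pairs $(\sigma,\mu_N(\sigma))$.}
Let $\phi(x,y)=\frac12[\sat(x+y)+\sat(x-y)]$. This function is odd and nondecreasing in $x$, and it equals $x$ when $|x|+|y|\le1$. Moreover,
\[
\sat(x+\epsilon_jy)=\phi(x,y)+\tfrac12\epsilon_j\sat(x+y)-\tfrac12\epsilon_j\sat(x-y).
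\]
Take $\gamma=1/(\beta+\sigma M)$ and $\phi_j=\phi(\gamma\omega_jf_j,\gamma\omega_jg_j)$. Combine this identity with \eqref{eq:ref}, and with \eqref{eq:ev2} for the two sequences $\gamma(f\pm g)$. The triangle inequality gives
\begin{equation}\label{eq:upper}
\Big\|\sum_j\omega_j\bar\zeta_j\phi_j\Big\|\le2t\sqrt{\Omega_N}.
\end{equation}

Put $f_j'=b\tr\bar\zeta_j$. It has the same sign as $f_j$, and $|f_j'|\le\min\{|f_j|,\beta\}$. Since $\phi$ is odd and nondecreasing in its first argument, $f_j'\phi_j\ge0$ for \emph{every} $j$.

If $\omega_j\norm{\nu_j}\le\sigma$, then $|\gamma\omega_jf_j'|+|\gamma\omega_jg_j|\le\gamma(\beta+\sigma M)=1$. For such $j$, monotonicity gives
\[
f_j'\phi_j\ge f_j'\,\phi(\gamma\omega_jf_j',\gamma\omega_jg_j)=\gamma\omega_j(f_j')^2 .
\]
Multiply by $\omega_j$, sum over $j$, and use $\bar\zeta_j\bar\zeta_j\tr=\zeta_j\zeta_j\tr$. We obtain
\[
b\tr\sum_j\omega_j\bar\zeta_j\phi_j\ge\gamma\beta^2\mu_N(\sigma)\sqrt{\Omega_N}.
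\]
Comparison with \eqref{eq:upper} yields $\gamma\beta\mu_N(\sigma)\le2t$, which is \eqref{eq:key}.

\medskip\noindent\emph{Step 4: the pair \eqref{eq:linpair}.}
This step uses only $T^{\rm lin}$. Let $Z=(\sum_j\norm{z_j}^4)^{1/2}$. If $Z=0$, then $\mu=0$ and \eqref{eq:key} is trivial. Otherwise, note that
\[
\Big(\sum_j\norm{z_j}^2f_j^2\Big)^{1/2}\le Z\beta,\qquad\Big(\sum_j\norm{z_j}^2g_j^2\Big)^{1/2}\le Z\sigma M .
\]
By \eqref{eq:ref}, \eqref{eq:ev2} and Minkowski's inequality,
\[
Z\mu\beta\le\Big\|\sum_j\bar z_jf_j\Big\|
\le\Big\|\sum_j\bar z_j(f_j+\epsilon_jg_j)\Big\|+\Big\|\sum_j\epsilon_j\bar z_jg_j\Big\|
\le tZ(\beta+2\sigma M).
\]
This implies \eqref{eq:key}.

\medskip\noindent\emph{Step 5: conclusion.}
Inequality \eqref{eq:key} reads $\beta\mu\le2t\beta(1+\sigma\norm L/\kappa)+2t\sigma\norm J$. Under the premise of \eqref{eq:main}, the first term on the right is at most $\beta\mu/2$. Hence $\norm\Delta\le\beta/\kappa\le4t\sigma\norm J/(\kappa\mu)$. Since $\Theta$ and $c$ were arbitrary, the theorem follows. \qed

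\begin{proof}[Proof of Corollary~\ref{cor:iid}]
Let $d_z$ be the dimension of $z_j$. The matrix Chernoff bound \cite[Theorem 1.1]{Tropp} implies the following. If $X_j$ are independent $d_z\times d_z$ matrices with $0\preceq X_j\preceq I$ and $\lambda_{\min}(\sum_j\E X_j)\ge\lambda>0$, then
\[
\Prob\Big(\lambda_{\min}\Big(\sum_jX_j\Big)\le\lambda/2\Big)\le d_ze^{-\lambda/8}.
\]
Take $X_j=\mathbb I(\norm{\nu_j}\le\sigma)\zeta_j\zeta_j\tr$ and $\lambda=N\lambda_0/2$. Then $\mu_N(\sigma)\ge\lambda_0\sqrt N/4$, except with probability at most $d_ze^{-N\lambda_0/16}$.

Since $\norm{\zeta_1}\le1$, we have $\lambda_0\le1/d_z$. The assumption on $N$ thus gives $N\lambda_0/16\ge16t_\delta^2d_z$. As $t_\delta^2\ge\max\{1,\log(1/\delta)\}$, the exceptional probability is at most $\delta$. Now apply Theorem~\ref{thm:radius}.
\end{proof}

\section{Proof of Theorem \ref{thm:cons} (Strong Consistency)}\label{app:cons}

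\emph{Part (a).} Let $E_N=\sum_{j\le N}\norm{z_j}^2(\norm{\Phi_j}_{\mathrm F}^2+\norm{\nu_j}^2)$. Since $h$ is fixed, A6--A8 imply that the series
\[
\sum_j\frac{\norm{\Phi_j}_{\mathrm F}^4}{j^2},\qquad\sum_j\frac{\norm{z_j}^4}{j^2},\qquad\sum_j\frac{(\E\norm{\nu_j}^2)^2}{j^2}
\]
are a.s.\ finite. The Cauchy--Schwarz inequality then gives $\sum_j(E_j-E_{j-1})/j^2<\infty$ a.s. For the noise term, we first take the conditional expectation given the instruments.

With unit weights, $N_k=\lceil\varrho^k\rceil$, so $\sum_{k:N_k\ge j}N_k^{-2}=O(j^{-2})$. Exchanging the order of summation yields $\sum_kE_{N_k}/N_k^2<\infty$ a.s.

Let $U_N=\max_{i\ge1}\sup_\Theta S_i(\Theta)$, computed from $N$ blocks. As in Step 1 of Appendix~\ref{app:radius}, Lemma~\ref{lem:unif} applies conditionally on all signals of the system. It bounds the conditional second moment of $U_N$ by a constant that depends only on $m$ and $D$. The series $\sum_kU_{N_k}^2E_{N_k}/N_k^2$ thus has a finite conditional expectation. Consequently,
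\begin{equation}\label{eq:UE}
U_N\sqrt{E_N}/N\to0\quad\text{a.s.\ along the update times.}
\end{equation}

Let $\Theta\in\Upsilon_n$ and $\Delta=(\Theta^*-\Theta)e_c$. Then $S_0(\Theta)\le U_N$. Using the filter $a=e_l$ in $T^{\rm lin}$, we get
\[
\Big\|\sum_jz_j\,e_l\tr(W_je_c+\Phi_j\Delta)\Big\|\le U_N\sqrt{E_N}\,(1+\norm\Delta),\qquad l=1,\dots,h .
\]
Keep only the part of $z_j$ that is the instrument of row $l$, and sum over $l$. With $\Psi,\Phi,W$ restricted to their first $hN$ rows, this gives
\[
\Big\|\frac{\Psi\tr\Phi}{hN}\Delta\Big\|\le\frac{U_N\sqrt{E_N}}{N}(1+\norm\Delta)+\Big\|\frac{\Psi\tr W}{hN}\Big\| .
\]
By A7 and A8, $\sum_{k\ge1}\norm{\psi_k}^2\E\norm{w_k}^2/k^2<\infty$. As in \cite{SC}, the last term therefore tends to zero a.s., by Kolmogorov's strong law applied conditionally on the instruments. By A5, the smallest singular value of $\Psi\tr\Phi/(hN)$ has a positive limit. Together with \eqref{eq:UE}, this gives $\norm\Delta\le o(1)(1+\norm\Delta)$, uniformly over $\Theta\in\Upsilon_n$ and $c$. Hence $\rad(\Upsilon_n)\to0$ a.s.

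\medskip\noindent\emph{Part (b).} Apply Theorem~\ref{thm:radius} at $N=N_k$ with $\delta_k=(k+2)^{-2}$. By the Borel--Cantelli lemma, a.s.\ the implication \eqref{eq:main} holds for all large $k$ and all admissible pairs. Since $\Omega_{N_k}\ge\varrho^k\Omega_1$, we have $t_{\delta_k}=O(\sqrt{\log\log\Omega_{N_k}})$.

The number $\varepsilon_N$ is positive for large $N$, because $\mu_N(\sigma)\le\sqrt{\Omega_N}$. On $\{\varepsilon_N\to0\}$, choose for each large $k$ a value $\sigma\ge1$ that attains the infimum defining $\varepsilon_{N_k}$ up to a factor of two. Then
\[
\sigma t_{\delta_k}/\mu_{N_k}(\sigma)=O(\varepsilon_{N_k})\to0 .
\]
As $\sigma\ge1$, the premise of \eqref{eq:main} holds for large $k$. Its conclusion is the claim. \qed

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For (i) and (ii), put $X_j=\mathbb I(\norm{\nu_j}\le\bar c\sqrt\tau\,\sigma_{j\tau})\,\zeta_j\zeta_j\tr$. These matrices are independent and bounded. By \ref{B1}, \ref{B4} and \ref{B5}, there is a $\lambda>0$ such that $\E X_j\succeq\lambda I$ for all large $j$. Moreover,
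\[
\sum_j\omega_j^4/\Omega_j^2\le\sum_j\omega_j^2/\Omega_j^2\le2/\Omega_1 .
\]
If $\Omega_N\to\infty$, Kolmogorov's strong law gives $\Omega_N^{-1}\sum_{j\le N}\omega_j^2(X_j-\E X_j)\to0$ a.s. Hence, for large $N$,
\begin{equation}\label{eq:slln}
\lambda_{\min}\Big(\sum_{j\le N}\omega_j^2X_j\Big)\ge\lambda\Omega_N/2 .
\end{equation}

In case (i), \eqref{eq:slln} and the monotonicity of $\sigma_k$ give $\mu_N(\bar c\sqrt\tau\,\sigma_{N\tau})\ge\lambda\sqrt N/2$. Also, $N(n)\tau\le n$, and $N(n)$ is of order $n$. Theorem~\ref{thm:cons}(b) gives the claim.

In case (ii), monotonicity gives $\tau\Omega_N\le\mathcal I_{N\tau}\le\tau(1+\Omega_N)$. So $\Omega_N\to\infty$, and $\Omega_{N(n)}$ is of order $\mathcal I_n$. Now \eqref{eq:slln} says that $\mu_N(\bar c\sqrt\tau)\ge\lambda\sqrt{\Omega_N}/2$, and Theorem~\ref{thm:cons}(b) applies again.

For (iii), condition on the noise. The vectors $\zeta_j$ of the counted blocks remain i.i.d. By the strong law, a.s.\ on $\{\Gamma_N\to\infty\}$ we have $\mu_N(\bar c)\ge\lambda_0\Gamma_N/(2\sqrt N)$ for large $N$. Theorem~\ref{thm:cons}(b) completes the proof.
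\end{proof}

\section{Proofs of the Negative Results and of Theorem \ref{thm:iff}}\label{app:neg}

In the fully observed case, $u_k-Fx_k=Gr_k$ holds whatever the plant is. The parameter \eqref{eq:alt} therefore satisfies
\begin{equation}\label{eq:shift}
(\Theta_\eta-\Theta^*)\tr\varphi_k=\eta\,g_ke_1,\qquad g_k\doteq e_1\tr Gr_k,\qquad|g_k|\le\bar g .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:cauchy}]
Let $w\in\R^n$ be the first column of $W$, and let $g=(g_k)_{k<n}$. By \eqref{eq:shift}, the residual matrices at $\Theta^*$ and $\Theta_\eta$ differ only in their first columns, which are $w$ and $w-\eta g$.

Condition on the instruments, the references, the signs, the tie-breaking permutation and the other columns of $W$. The columns of $\Lambda_0\Psi,\dots,\Lambda_{m-1}\Psi$ span a space of dimension $\ell\le md$. Equip it with the $\ell_1$ norm. By Auerbach's lemma, it has a basis of unit vectors whose coordinate functionals have norm one. Let these vectors be the columns of $Q$, so that $\norm{Q\theta}_1\ge\norm\theta_\infty$ for all $\theta\in\R^\ell$.

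The MIV-SPS decision depends on the first residual column only through its product with $Q\tr$. Put $X=Q\tr w$ and $y=\eta Q\tr g$. There is then a Borel set $\mathcal A$ such that $\Theta^*$ is accepted if and only if $X\in\mathcal A$, and $\Theta_\eta$ is accepted if and only if $X-y\in\mathcal A$.

The columns of $Q$ have unit $\ell_1$ norm. So $\norm y_\infty\le\eta\bar g$, and each coordinate of $X$ is standard Cauchy. In particular, $\Prob(\norm X_\infty>R)\le\ell/R$. The characteristic function of $X$ is $e^{-\norm{Q\theta}_1}\le e^{-\norm\theta_\infty}$. By Fourier inversion, $X$ has a density $f$ with $|f(x)-f(x+y)|\le C_\ell\norm y_\infty$, where $C_\ell$ depends only on $\ell$. Therefore
\[
\Prob(X\in\mathcal A)-\Prob(X-y\in\mathcal A)=\int_{\mathcal A}\big(f(x)-f(x+y)\big)\,dx\le\frac{\ell}{R}+(2R)^\ell C_\ell\,\eta\bar g .
\]
Take $R=4md/p$. Then take $\eta>0$ so small that the last term is at most $p/4$ for all $\ell\le md$. This choice depends neither on $n$ nor on $\Psi$. Remove the conditioning, and recall that $\Theta^*$ is accepted with probability $p$ by \cite[Theorem 1]{SC}. The claim follows with $\Theta'=\Theta_\eta$.
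\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Condition on the references. The data are then in one-to-one correspondence with the residuals $x_{k+1}-(\Theta^*)\tr\varphi_k$, $k<n$. These equal $w_k$ under $\Theta^*$. By \eqref{eq:shift}, they equal $w_k+\eta g_ke_1$ under $\Theta_\eta$. This is a Gaussian shift of Mahalanobis length at most $\lambda=\eta\bar g\sqrt{\mathcal I_n}$.

By the Neyman--Pearson lemma, a test that accepts with conditional probability $x$ under $\Theta_\eta$ accepts with conditional probability at least $\mathsf F(\mathsf F^{-1}(x)-\lambda)$ under $\Theta^*$. As a function of $x$, this bound has derivative $\exp(\lambda\mathsf F^{-1}(x)-\lambda^2/2)$, so it is increasing and convex. Averaging over the references with Jensen's inequality proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
The implication (a)$\Rightarrow$(b) follows from Lemma~\ref{lem:filter} and Corollary~\ref{cor:rates}(ii). The implication (b)$\Rightarrow$(c) holds because MF-SPS is valid by Theorem~\ref{thm:exact}. It remains to show that (c) fails whenever (a) does. Let $\{\mathcal C_n\}$ be valid.

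Suppose first that $\sum_k\sigma_k^{-2}<\infty$. The Gaussian noise of Proposition~\ref{prop:lower} belongs to $\mathcal W$. For this noise and $\eta=1$, the probability $\Prob_{\Theta^*}(\Theta_\eta\in\mathcal C_n)$ is bounded away from zero.

In the two remaining cases, take the zero noise, which also belongs to $\mathcal W$. If $b\tr G=0$ for some $b\ne0$, put $\theta=(-F\tr b,b)$. If $(A,B)$ is not controllable, put $\theta=(b,0)$, where $b\ne0$ is orthogonal to the reachable subspace. In either case, $\theta\tr\varphi_k=0$ for all $k$. By induction on $k$, the parameter $\Theta'=\Theta^*+\theta e_1\tr\ne\Theta^*$ generates the same trajectory as $\Theta^*$. Hence
\[
\Prob_{\Theta^*}(\Theta'\in\mathcal C_n)=\Prob_{\Theta'}(\Theta'\in\mathcal C_n)\ge p\qquad\text{for all }n\ge\tau,
\]
and (c) fails.
\end{proof}

\end{document}
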